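\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{natbib}
\usepackage{enumerate}

\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{assump}{Assumption}

\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\convp}{\xrightarrow{\mathbb{P}_{\sigma_0}}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}\,}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Lip}{\mathrm{Lip}}

\allowdisplaybreaks

\begin{document}

\title[Inconsistency on a whole Lipschitz class]{Gaussian priors with a bounded link can be inconsistent on a whole Lipschitz class of dispersion coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

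\subjclass[2020]{Primary: 62G20, Secondary: 62M05, 60G15}

\keywords{Aliasing; Dispersion coefficient; Gaussian process prior; Posterior inconsistency; Time-inhomogeneous Brownian motion}

\begin{abstract}
We study Bayesian estimation of the dispersion coefficient of a time-inhomogeneous Brownian motion observed at the times $i/n.$ The prior is obtained by passing a process with full support through a smooth increasing link that is bounded away from zero and infinity. We construct stationary Gaussian processes for which the posterior is $L_2$-inconsistent at every Lipschitz coefficient with values in the range of the link. For the sum of a Mat\'ern process of order $\alpha\in(0,1)$ and an independent Gaussian Weierstrass series of order $H\in(0,1)$ this happens if $2H(2\alpha+1)<1,$ whereas consistency holds at all these coefficients if $2H(2\alpha+1)>1.$ A Brownian motion plus one sinusoid with a uniformly distributed period fails in the same way. Finally, among centred Gaussian processes that are $H$-H\"older in mean square, full support guarantees consistency at all these coefficients if and only if $H\geq 1/2.$
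\end{abstract}


\maketitle

\section{Introduction}
\label{intro}

Let $W$ be a Brownian motion and let $X$ solve
\begin{equation}
\label{sde}
dX_t=\sigma(t)dW_t,\quad X_0=0,\quad t\in[0,1],
\end{equation}
with a deterministic positive dispersion coefficient $\sigma.$ Write $\mathbb{P}_\sigma$ for the law of $X.$ The data $X^{(n)}=(X_{1/n},X_{2/n},\ldots,X_1)$ are generated under an unknown $\sigma_0.$ The rescaled increments $Y_i=\sqrt n(X_{i/n}-X_{(i-1)/n})$ are independent centred normal variables, and their likelihood is
\begin{equation*}
L_n(\sigma)=\prod_{i=1}^n\frac{1}{\sqrt{2\pi v_i(\sigma)}}\exp\left(-\frac{Y_i^2}{2v_i(\sigma)}\right),\qquad v_i(\sigma)=n\int_{(i-1)/n}^{i/n}\sigma^2(t)dt.
\end{equation*}
A prior $\Pi$ leads to the posterior
\begin{equation*}
\Pi(\Sigma|X^{(n)})=\frac{\int_\Sigma L_n(\sigma)\Pi(d\sigma)}{\int L_n(\sigma)\Pi(d\sigma)}.
\end{equation*}

\cite{gs14} considered the class $\mathcal{X}$ of coefficients with values in a fixed compact subinterval of $(0,\infty)$ and with a fixed bound on the Lipschitz constant. They proved that every prior on $\mathcal{X}$ that charges all uniform balls is $L_2$-consistent at every $\sigma_0\in\mathcal{X}.$ Their example of such a prior is the time integral of a bounded function of a Gaussian process. It is the integration that keeps the realisations inside $\mathcal{X},$ and it also makes them monotone. One would like to omit it, and to use the law of
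\begin{equation}
\label{linkprior}
\sigma(t)=f(G_t),
\end{equation}
where $f$ is a bounded increasing link function and $G$ is a process with full support in $C[0,1].$ The bounds on $\sigma$ and the positivity of the prior are then retained, and $\sigma_0$ may remain Lipschitz. Only the smoothness of the realisations of the prior is given up. Does the theorem survive?

Later work on this model does not answer the question. \cite{gs16} obtain a contraction rate for priors on functions with a uniformly bounded derivative. \cite{gmss20} treat H\"older continuous $\sigma_0$ with histogram priors that change with $n.$ For state-dependent diffusion coefficients, \cite{ns17} and \cite{hr22} work with smooth priors. In density estimation, classification and regression, the theory of \cite{vz08a} gives consistency of Gaussian priors throughout their support, in the distance that is natural for the experiment. In regression this is the empirical norm, and positive results on passing from it to the $L_2$-norm are given in \cite{vz11} and \cite{rosa25}. Examples of inconsistency in other models can be found in \cite{df86}, \cite{bsw99} and \cite{linero26}. In density estimation inconsistency is known to be tied to oscillations, and \cite{bfw25} and \cite{bw25} argue that it requires a special relation between the true density and the model or the prior.

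We show that in the model \eqref{sde} one fixed Gaussian prior can fail at all Lipschitz coefficients at once. Let $f$ map $\RR$ onto $(\kappa,K),$ where $0<\kappa<K<\infty,$ and have a continuous, positive and bounded derivative. Let $\sigma_0$ be any Lipschitz function with values in $(\kappa,K),$ and let $\overline W$ be a Brownian motion with a standard normal starting point, as in \cite{gs14}. Our results include the following.
\begin{enumerate}[(i)]
\item For $G=\overline W$ the posterior is consistent. If we add to $\overline W$ an independent Gaussian Weierstrass series of order $H,$ it remains consistent for $H>1/4,$ and is inconsistent for $H<1/4.$ If $\overline W$ is replaced by a Mat\'ern process of order $\alpha\in(0,1),$ so that $G$ is stationary, the boundary is the curve $2H(2\alpha+1)=1.$
\item Consistency is also lost if we add to $\overline W$ a single independent sinusoid with standard normal coefficients and a period that is uniform on $(0,1).$
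\item In these inconsistent cases the posterior concentrates on functions that are close to $\kappa$ or to $K$ nearly all the time, and we compute their limiting distance from $\sigma_0.$ This holds along $n=2^k$ in (i), and along all $n$ in (ii) and for $H(6\alpha+2)<1$ in (i), where $\alpha=1/2$ for $\overline W.$
\item Among centred Gaussian processes that are $H$-H\"older in mean square, full support guarantees consistency at all such $\sigma_0$ exactly when $H\geq1/2.$
\end{enumerate}

Section \ref{main} states the general results, and Section \ref{examples} applies them to the priors in (i) and (ii). In Section \ref{discussion} we explain the cause of the inconsistency and list what remains open. The general results are proved in Section \ref{proofs}, with the help of lemmas collected in the Appendix.

\section{Results}
\label{main}

We begin with the parameter set and the link function.

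\begin{defin}
\label{class}
Fix $0<\kappa<K<\infty$ and a continuously differentiable bijection $f:\RR\to(\kappa,K)$ whose derivative is strictly positive and bounded. Let $\cS$ be the set of continuous functions $\sigma:[0,1]\to(\kappa,K),$ with the Borel $\sigma$-field of the uniform norm. For $\beta\in(0,1],$ let $\cS^\beta$ consist of the $\beta$-H\"older members of $\cS.$
\end{defin}

\begin{rem}
Any class $\mathcal{X}$ as in Section \ref{intro} is contained in $\cS^1$ once $(\kappa,K)$ contains its interval of values. If $G$ has full support in $C[0,1],$ the law $\Pi$ of \eqref{linkprior} satisfies
\begin{equation}
\label{positivity}
\Pi(\|\sigma-\sigma_0\|_\infty<\varepsilon)>0\quad\text{for all }\sigma_0\in\cS,\ \varepsilon>0.
\end{equation}
This is the prior condition of \cite{gs14}, with $\cS$ in place of $\mathcal{X}.$ \qed
\end{rem}

All processes used to build priors have continuous paths on $[0,1],$ and $\PP$ and $\mathrm{E}$ refer to them. The reproducing kernel Hilbert space (RKHS) of a centred Gaussian process $G$ is denoted by $\HH_G.$

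\begin{defin}
\label{processes}
Let $H,\alpha\in(0,1).$ A centred Gaussian process $G$ is $H$-regular if $\EE(G_t-G_s)^2\leq C|t-s|^{2H}$ for some $C$ and all $s,t.$ A centred Gaussian process $B$ is a base process of order $\alpha$ if $\HH_B$ is, with equivalent norms, the Sobolev space of order $\alpha+1/2$ on $[0,1].$
\end{defin}

This Sobolev space consists of the restrictions of functions $h$ on $\RR$ for which $\int(1+x^2)^{\alpha+1/2}|\hat h(x)|^2dx$ is finite, and carries the quotient norm. The Mat\'ern process with spectral density $(1+x^2)^{-\alpha-1/2}$ is a base process of order $\alpha,$ and $\overline W$ is one of order $1/2$; see \cite{vz08b,vz11}. Base processes have full support, and hence so does the sum of a base process and any independent process.

To describe how consistency fails, put
\begin{equation*}
q(x)=(x-\kappa)(K-x),\qquad \Delta(\sigma)=\int_0^1q(\sigma(t))dt.
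\end{equation*}
Thus $\Delta(\sigma)$ is small when $\sigma$ is near $\kappa$ or $K$ outside a set of small measure.

\begin{defin}
\label{defsat}
The posterior is consistent at $\sigma_0$ if $\Pi(\|\sigma-\sigma_0\|_2>\varepsilon|X^{(n)})\convp0$ for every $\varepsilon>0.$ It saturates along an infinite set $\cN\subset\mathbb{N}$ if $\Pi(\Delta(\sigma)>\delta|X^{(n)})\convp0$ along $\cN$ for every $\delta>0.$
\end{defin}

\begin{rem}
\label{satrem}
The functional $\Delta$ is $L_2$-continuous and strictly positive on $\cS.$ For $\delta<\Delta(\sigma_0)$ the set $\{\Delta>\delta\}$ is therefore a neighbourhood of $\sigma_0.$ In particular, a posterior that saturates is inconsistent. \qed
\end{rem}

Our first theorem concerns the following setting.

\begin{assump}
\label{standing}
Suppose that
\begin{enumerate}[(a)]
\item $B$ is a base process of order $\alpha\in(0,1),$ and $\gamma=1/(2\alpha+1),$
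\item $\Pi$ is the law of $f(B+V),$ where $V$ is independent of $B$ and need not be Gaussian,
\item the true coefficient $\sigma_0$ belongs to $\cS^\beta$ for some $\beta\in(\alpha,1].$
\end{enumerate}
\end{assump}

For a frequency $\nu>0$ let $\chi_\nu(t)=\cos(2\pi\nu t)$ and $\theta_n(\nu)=\operatorname{dist}(\nu,n\mathbb{Z})/\nu.$ Define
\begin{equation}
\label{rho}
\rho_n(A)=-\log\EE\exp\left(-n\inf_{\nu>0}\left\{\|V-A\chi_\nu\|_2^2+\theta_n^2(\nu)\right\}\right).
\end{equation}
This measures how unlikely $V$ is to resemble a sinusoid of amplitude $A$ that averages out over each sampling interval. We also set
\begin{equation*}
\|g\|_*=\sup_{t\in[0,1]}\left|\int_0^tg(s)ds\right|,\qquad \sigma_*=\frac{\sigma_0^2+\kappa K}{\kappa+K}=\sigma_0-\frac{q(\sigma_0)}{\kappa+K}.
\end{equation*}

\begin{thm}
\label{mainthm}
Let Assumption \ref{standing} hold and let $\cN\subset\mathbb{N}$ be infinite.
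\begin{enumerate}[(a)]
\item For every $\delta>0$ there are $A,c>0,$ depending only on $\delta,$ $f$ and the law of $B,$ with the following property. If $\rho_n(A)\leq cn^\gamma$ for all large $n\in\cN,$ then with $\mathbb{P}_{\sigma_0}$-probability tending to one along $\cN,$
\begin{equation*}
\Pi(\Delta(\sigma)>\delta|X^{(n)})\leq\exp(-cn^\gamma).
\end{equation*}
\item If $\rho_n(A)=o(n^\gamma)$ along $\cN$ for every $A>0,$ the posterior saturates along $\cN.$ Moreover, for every $\varepsilon>0$ the posterior probability of the set of $\sigma$ with
\begin{equation*}
\|\sigma-\sigma_*\|_*<\varepsilon,\qquad\left|\|\sigma-\sigma_0\|_2^2-\frac{2}{\kappa+K}\int_0^1\sigma_0(t)q(\sigma_0(t))dt\right|<\varepsilon
\end{equation*}
tends to one in $\mathbb{P}_{\sigma_0}$-probability along $\cN.$
\end{enumerate}
\end{thm}

In case (b) the posterior mean of $\sigma$ thus converges in $\|\cdot\|_*$ to a function that lies strictly below $\sigma_0$ at every point.

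To locate the boundary of this behaviour we need a sufficient condition for consistency. It involves the modulus of continuity
\begin{equation*}
\omega(g,b)=\sup_{0<u\leq b\wedge1}\left(\int_0^{1-u}(g(t+u)-g(t))^2dt\right)^{1/2}.
\end{equation*}

\begin{prop}
\label{consprop}
Let $\Pi$ be a prior on $\cS,$ let $\sigma_0\in\cS,$ and let $r_n\to\infty$ with $r_n=o(n).$ Suppose that for all $\varepsilon,M>0$ and all large $n,$
\begin{align}
\int\exp(-n\|\sigma-\sigma_0\|_2^2)\Pi(d\sigma)&\geq e^{-r_n},\label{mass}\\
\Pi(\omega(\sigma,M/n)>\varepsilon)&\leq e^{-Mr_n}.\label{remaining}
\end{align}
Then the posterior is consistent at $\sigma_0.$
\end{prop}

The next theorem determines, separately for every Lipschitz coefficient, how far the result of \cite{gs14} extends to Gaussian priors of the form \eqref{linkprior}.

\begin{thm}
\label{gaussthm}
Let $H\in(0,1)$ and $\sigma_0\in\cS^1.$ The following are equivalent.
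\begin{enumerate}[(a)]
\item For every $H$-regular process $G$ with full support in $C[0,1],$ the prior \eqref{linkprior} yields a posterior that is consistent at $\sigma_0.$
\item Either $H\geq1/2,$ or $\sigma_0\equiv f(0)$ and $H>(\sqrt5-1)/4.$
\end{enumerate}
If $H\geq1/2,$ then (a) holds for every $\sigma_0\in\cS.$
\end{thm}

\section{Examples of priors}
\label{examples}

We now apply Theorem \ref{mainthm} and Proposition \ref{consprop} to two choices of $V.$ The letters $\xi,\xi',\xi_k,\xi_k'$ denote independent standard normal variables. For any process $G$ we write
\begin{equation*}
\Lambda_G(x)=-\log\EE\exp(-x\|G\|_2^2),\quad x>0.
\end{equation*}
Constants in exponents will be handled with Jensen's inequality in the form
\begin{equation}
\label{jensen}
\EE e^{-CZ}\geq(\EE e^{-Z})^C,\quad C\geq1.
\end{equation}

One observation is common to both examples. Under Assumption \ref{standing} the function $w_0=f^{-1}\circ\sigma_0$ is $\beta$-H\"older. Let $h_n$ be its approximations from Lemma \ref{baselemma}~(c). Then $\sigma=f(B+V)$ satisfies
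\begin{equation*}
\|\sigma-\sigma_0\|_2^2\leq C\left(\|B-h_n\|_2^2+\|h_n-w_0\|_2^2+\|V\|_2^2\right).
\end{equation*}
By \eqref{jensen}, independence and Lemmas \ref{gausslemma} and \ref{baselemma}, condition \eqref{mass} therefore holds with $r_n$ a multiple of $n^\gamma$ whenever $\Lambda_V(n)=O(n^\gamma).$

The first example is the Gaussian Weierstrass series
\begin{equation}
\label{weier}
V_t=\tau\sum_{k=0}^\infty2^{-kH}\left(\xi_k\cos(2\pi2^kt)+\xi_k'\sin(2\pi2^kt)\right),\quad\tau>0,\quad H\in(0,1).
\end{equation}
It is stationary. It is also $H$-regular, because for positive $n_k$ with $n_{k+1}\geq2n_k,$
\begin{equation}
\label{lacunary}
\sum_kn_k^{-2H}\min(1,n_k^2u^2)\leq Cu^{2H},\quad u>0,
\end{equation}
as one sees by splitting the sum at $n_k=1/u.$

\begin{thm}
\label{weierthm}
Let Assumption \ref{standing} hold with $V$ as in \eqref{weier}.
\begin{enumerate}[(a)]
\item If $2H(2\alpha+1)>1,$ the posterior is consistent at $\sigma_0.$
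\item If $2H(2\alpha+1)<1,$ the conclusions of Theorem \ref{mainthm}~(b) hold along the powers of two. If $H(6\alpha+2)<1,$ they hold along $\mathbb{N}.$
\item If $2H(2\alpha+1)=1,$ then for every $\delta>0$ there is $\tau_0,$ not depending on $\sigma_0,$ such that the posterior is inconsistent at $\sigma_0$ whenever $\tau\geq\tau_0$ and $\Delta(\sigma_0)>\delta.$
\end{enumerate}
\end{thm}

\begin{proof}
By orthogonality of the terms in \eqref{weier},
\begin{equation*}
\Lambda_V(n)=\sum_{k\geq0}\log(1+n\tau^22^{-2kH})=O(\log^2n).
\end{equation*}
Hence \eqref{mass} holds with $r_n$ of order $n^\gamma.$ Since $f$ is Lipschitz, Lemmas \ref{gausslemma}~(c) and \ref{baselemma}~(a) bound the left-hand side of \eqref{remaining} by $\exp(-cn)+\exp(-cn^{2H})$ for large $n,$ with $c=c(\varepsilon,M)>0.$ If $2H>\gamma,$ Proposition \ref{consprop} applies. This proves (a).

If $\nu$ is a power of two, the norm of $A\chi_\nu$ in $\HH_V$ is $A\nu^H/\tau.$ Lemma \ref{gausslemma}~(a) gives
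\begin{equation*}
\rho_n(A)\leq\frac{A^2\nu^{2H}}{2\tau^2}+n\theta_n^2(\nu)+O(\log^2n).
\end{equation*}
For $n$ a power of two take $\nu=n,$ so that $\theta_n(\nu)=0.$ The bound is $o(n^\gamma)$ if $2H<\gamma.$ If $2H=\gamma,$ and $A,c$ are as in Theorem \ref{mainthm}~(a), it is eventually below $cn^\gamma$ as soon as $\tau^2\geq A^2/c.$ With Remark \ref{satrem} this proves (c) and the first part of (b). For general $n$ use $\theta_n(\nu)\leq n/\nu,$ with $\nu$ a power of two of order $n^{3/(2H+2)}.$ Then $\rho_n(A)=O(n^{3H/(H+1)}),$ and $3H/(H+1)<\gamma$ is equivalent to $H(6\alpha+2)<1.$
\end{proof}

Since $\Delta$ is bounded away from zero on any class $\mathcal{X}\subset\cS^1$ as in Section \ref{intro}, also in case (c) a single prior is inconsistent on all of $\mathcal{X}.$

The second example is a seasonal component with an unknown period,
\begin{equation}
\label{season}
V_t=\xi\cos(2\pi\Omega t)+\xi'\sin(2\pi\Omega t),
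\end{equation}
where the random frequency $\Omega>0$ is independent of $(\xi,\xi').$

\begin{thm}
\label{seasonthm}
Let Assumption \ref{standing} hold with $V$ as in \eqref{season}.
\begin{enumerate}[(a)]
\item If $x^{-\gamma}\log\PP(\Omega>x)\to-\infty$ as $x\to\infty,$ the posterior is consistent at $\sigma_0.$
\item If $\limsup_{x\to\infty}x^{-\gamma}\log\PP(\Omega>x)=0,$ the conclusions of Theorem \ref{mainthm}~(b) hold along a subsequence that does not depend on $\sigma_0.$ They hold along $\mathbb{N}$ if $\log\PP(n\leq\Omega<n+1)=o(n^\gamma),$ for instance if $1/\Omega$ is uniform on $(0,1).$
\end{enumerate}
\end{thm}

\begin{proof}
We have $\Lambda_V(n)\leq\log(1+2n),$ so for (a) it remains to check \eqref{remaining} with $r_n$ of order $n^\gamma.$ Fix $\varepsilon,M>0.$ For $\lambda>0$ let $m=\lceil\lambda n\rceil,$ and let $Q_mB$ be the step function obtained by averaging $B$ over $m$ equal intervals. The function $\widetilde\sigma=f(Q_mB+V)$ has at most $m+2\Omega+1$ monotone pieces. Its total variation is thus at most $2K(m+2\Omega+1),$ and
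\begin{equation*}
\omega^2(\widetilde\sigma,M/n)\leq2K^2(m+2\Omega+1)M/n.
\end{equation*}
For small $\lambda$ and large $n$ this is below $\varepsilon^2/4$ on the event $\{\Omega\leq\lambda n\}.$ Furthermore, by \eqref{poincare} below,
\begin{equation*}
\omega(\sigma-\widetilde\sigma,M/n)\leq2\|f'\|_\infty\|B-Q_mB\|_2\leq4\|f'\|_\infty\,\omega(B,2/m).
\end{equation*}
By Lemmas \ref{gausslemma}~(c) and \ref{baselemma}~(a), the left-hand side of \eqref{remaining} is at most $\PP(\Omega>\lambda n)+e^{-cn}$ for some $c>0.$ This proves (a).

On the event $\{n\leq\Omega<n+1\}$ take $\nu=\Omega$ in \eqref{rho}. Then $\theta_n(\nu)\leq1/n$ and $\|V-A\chi_\nu\|_2^2\leq(\xi-A)^2+\xi'^2,$ so that
\begin{equation*}
\rho_n(A)\leq-\log\PP(n\leq\Omega<n+1)+A^2/2+\log(1+2n)+1/n.
\end{equation*}
Under the first hypothesis of (b), the first term on the right is $o(n^\gamma)$ along a subsequence. Indeed, otherwise summation over $n$ would give $\PP(\Omega>x)\leq\exp(-cx^\gamma)$ for some $c>0$ and all large $x.$ Both assertions in (b) now follow from Theorem \ref{mainthm}.
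\end{proof}

\section{Discussion}
\label{discussion}

The likelihood depends on $\sigma$ only through the averages $v_i(\sigma),$ so oscillations inside the sampling intervals are invisible. This alone does not explain our examples, since such oscillations have vanishing prior probability. The point is that the data favour them. Adding a fast sinusoid of amplitude $A$ to $B$ replaces the link $f^2$ by its average over a period, and this averaged link has slope $O(A^{-1/2}).$ The amplitude $A$ therefore acts as a hidden scale parameter for $B.$ When $\sigma_0$ is smoother than $B,$ scaling $B$ down increases the logarithm of the marginal likelihood by an amount of order $n^\gamma.$ For the Weierstrass series and dyadic $n,$ the logarithm of the prior probability decreases only by an amount of order $n^{2H}.$ Comparing the two exponents gives the curve in Theorem \ref{weierthm}.

That the marginal likelihood rescales a Gaussian prior which is too rough is known for explicit scale parameters, where it leads to adaptation; see \cite{svz13}. Our proofs also use established tools. As in \cite{bsw99} and \cite{gs14}, we bound the numerator and the denominator of the posterior separately. Lemma \ref{denomlemma} is a variant of Lemma 8.1 in \cite{ggv00}, and Proposition \ref{consprop} follows the prior mass and testing scheme of that paper. Excluding a set on the grounds of its small prior mass is the method by which \cite{castillo08} obtains lower bounds on contraction rates. The steps specific to our problem are the flattening of the link and the prior mass bound \eqref{anti}, which holds uniformly in $V$ and requires no entropy condition.

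Some smoothness of $\sigma_0$ is necessary in Theorem \ref{mainthm}. Along $n=2^k$ the observations generate a filtration, and its limit determines $\sigma$ through the quadratic variation. By the martingale argument of \cite{doob49}, the posterior is consistent along this subsequence at $\Pi$-almost every $\sigma_0.$ The realisations of the prior in Theorem \ref{seasonthm} are H\"older of every order below $\alpha.$ Hence no exponent $\beta<\alpha$ can be allowed in Assumption \ref{standing}~(c).

Several cases are not settled here. We do not treat small $\tau$ on the critical curve of Theorem \ref{weierthm}, or the tails of $\Omega$ that fall between the two parts of Theorem \ref{seasonthm}. We do not know whether the condition $H(6\alpha+2)<1$ for saturation along all integers is sharp. Finally, boundedness of the link matters for our argument. Averaging the exponential link only multiplies it by a constant, and we make no claim about that link.

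\section{Proofs}
\label{proofs}

We first fix notation. Let $R_n(\sigma)=L_n(\sigma)/L_n(\sigma_0),$ $N_n(\Sigma)=\int_\Sigma R_nd\Pi$ and $D_n=N_n(\cS).$ Then
\begin{equation}
\label{fubini}
\Pi(\Sigma|X^{(n)})=N_n(\Sigma)/D_n,\qquad\mathbb{E}_{\sigma_0}N_n(\Sigma)=\Pi(\Sigma).
\end{equation}
For $1\leq m\leq n,$ the points $\lfloor jn/m\rfloor/n,$ $j=0,\ldots,m,$ divide $[0,1]$ into blocks $J_1,\ldots,J_m.$ Each block is a union of sampling intervals and has length between $1/(2m)$ and $2/m.$ Let $Q_{m,n}$ be the orthogonal projection in $L_2[0,1]$ that averages over the blocks, and let $Q_n=Q_{n,n}.$ We have
\begin{equation}
\label{poincare}
\|g-Q_{m,n}g\|_2^2=\sum_{j=1}^m\frac1{2|J_j|}\int_{J_j}\int_{J_j}(g(s)-g(t))^2ds\,dt\leq4\omega^2(g,2/m).
\end{equation}
Put $d_n(\sigma)=\|Q_n(\sigma^2-\sigma_0^2)\|_2,$ and note that $d_n(\sigma)\leq2K\|\sigma-\sigma_0\|_2.$ Finally, let $\Psi=f^2,$ and for $A\in\RR$ let
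\begin{equation*}
\Psi_A(x)=\int_0^1\Psi(x+A\cos2\pi u)du,\qquad\ell_A=\|\Psi_A'\|_\infty,\qquad w_A=\Psi_A^{-1}\circ\sigma_0^2.
\end{equation*}
Each $\Psi_A$ maps $\RR$ onto $(\kappa^2,K^2)$ and has a strictly positive derivative, and $\Psi_A(x)$ is continuously differentiable in $(A,x).$ Hence $\Psi_A^{-1}(y)$ is continuously differentiable in $(A,y),$ and $w_A$ is $\beta$-H\"older if $\sigma_0$ is. Note that $w_0=f^{-1}\circ\sigma_0$ and $\ell_A\leq\ell_0<\infty.$

\begin{proof}[Proof of Theorem \ref{mainthm}]
We start with the numerator, and show that there is $\lambda\in(0,1),$ depending only on $\delta,$ $f$ and the law of $B,$ such that with probability tending to one,
\begin{equation}
\label{Nbound}
N_n(\Delta>\delta)\leq2\exp(-\lambda n^\gamma).
\end{equation}
We may assume that $\delta<K^2.$ Put $\eta=\delta/(16K^2)$ and $m=\lceil\lambda n^\gamma\rceil,$ with $\lambda$ to be chosen. Take $\Gamma,$ the notion of a fitted block and the set $\Sigma_{m,n}$ from Lemma \ref{testlemma}.

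We split off from $B$ one independent variable per block. Fix a smooth function $\varphi$ on $\RR$ that is positive on $(0,1)$ and zero elsewhere, and let $\varphi_j$ be its copy on $J_j$ under an affine change of variable. Lemma \ref{baselemma}~(b) with $b=1/m$ gives
\begin{equation*}
\Big\|\sum_ja_j\varphi_j\Big\|_{\HH_B}^2\leq C^2m^{2\alpha}\sum_ja_j^2.
\end{equation*}
With $s=m^{-\alpha}/C,$ the map $T:\RR^m\to\HH_B,$ $Ta=s\sum_ja_j\varphi_j,$ is thus a contraction. If $k_t$ is the reproducing kernel of $\HH_B,$ then
\begin{equation*}
\EE B_tB_{t'}-s^2\sum_j\varphi_j(t)\varphi_j(t')=\langle(I-TT^*)k_t,k_{t'}\rangle_{\HH_B}
\end{equation*}
is a covariance function. A centred Gaussian process $B'$ with this covariance has a continuous version, since the variances of its increments do not exceed those of $B.$ We may therefore realise the prior as the law of
\begin{equation*}
\sigma=f\Big(g+s\sum_j\xi_j\varphi_j\Big),\qquad g=B'+V,
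\end{equation*}
with $B',V,\xi_1,\ldots,\xi_m$ independent. Condition on $g.$ The restriction of $\sigma$ to $J_j$ then depends on $\xi_j$ only. The average of $\sigma^2$ over $J_j$ is $F_j(\xi_j),$ where
\begin{equation*}
F_j(z)=\frac1{|J_j|}\int_{J_j}\Psi(g(t)+sz\varphi_j(t))dt
\end{equation*}
is increasing and continuously differentiable.

Call a block active if the average of $q(\sigma)$ over it exceeds $\delta/2.$ Since $q\leq K^2,$ we have $q(\sigma)\geq\delta/4$ on a fraction at least $4\eta$ of an active block. After removing a fraction $\eta$ at each end of the block, a fraction at least $2\eta$ remains. On this remaining set $\varphi_j\geq\min_{[\eta,1-\eta]}\varphi,$ and $f^{-1}(\sigma)$ lies in the compact set $\{x:q(f(x))\geq\delta/4\},$ on which $\Psi'$ is bounded away from zero. Consequently,
\begin{equation*}
F_j'(z)\geq c_1m^{-\alpha}\quad\text{whenever $J_j$ is active for $\xi_j=z,$}
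\end{equation*}
where $c_1>0$ depends only on $\delta,$ $f$ and the law of $B.$

The values of $\xi_j$ for which $J_j$ is fitted form an interval, and the integral of $F_j'\geq0$ over this interval is at most $4\Gamma\sqrt{m/n}.$ The values for which $J_j$ is both active and fitted therefore form a set of Lebesgue measure at most
\begin{equation*}
4\Gamma c_1^{-1}\sqrt{m^{2\alpha+1}/n}\leq4\Gamma c_1^{-1}(2\lambda)^{\alpha+1/2}=:p,
\end{equation*}
provided $\lambda n^\gamma\geq1.$ Given $g,$ the $m$ events ``$J_j$ is active and fitted'' are thus independent, and each has probability at most $p.$

If $\Delta(\sigma)>\delta,$ the active blocks have total length at least $\delta/(2K^2)=8\eta,$ so there are at least $4\eta m$ of them. If also $\sigma\notin\Sigma_{m,n},$ at least $2\eta m$ of them are fitted. Choose $\lambda$ so small that $2p^{2\eta}\leq e^{-2}.$ A union bound over sets of blocks, followed by integration over $g,$ yields
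\begin{equation}
\label{anti}
\Pi(\{\Delta>\delta\}\setminus\Sigma_{m,n})\leq2^mp^{2\eta m}\leq e^{-2m}.
\end{equation}
By \eqref{fubini} and Markov's inequality, $N_n(\{\Delta>\delta\}\setminus\Sigma_{m,n})\leq e^{-m}$ with probability at least $1-e^{-m}.$ Together with Lemma \ref{testlemma} this proves \eqref{Nbound}.

We turn to the denominator. Fix $A>0,$ and let $h_n\in\HH_B$ be the approximations of $w_A$ from Lemma \ref{baselemma}~(c). For every $\nu>0,$
\begin{equation*}
B+V=w_A+A\chi_\nu+\left[(B-h_n)+(h_n-w_A)+(V-A\chi_\nu)\right].
\end{equation*}
Apply Lemma \ref{averlemma}~(b) with $g$ equal to the expression in square brackets. Since $1-2\alpha<\gamma,$ we have $n\|w_A-Q_nw_A\|_2^2=o(n^\gamma).$ We obtain for $\sigma=f(B+V)$ that
\begin{align*}
nd_n^2(\sigma)&\leq C_1n\left(\ell_A^2\|B-h_n\|_2^2+\|(I-Q_n)(B-h_n)\|_2^2\right)\\
&\quad+C_1n\inf_{\nu>0}\left\{\|V-A\chi_\nu\|_2^2+\theta_n^2(\nu)\right\}+o(n^\gamma).
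\end{align*}
Here $C_1\geq1$ depends only on $f,$ and the remainder is deterministic. By \eqref{jensen}, independence and Lemma \ref{gausslemma}~(a),
\begin{multline*}
-\log\int e^{-nd_n^2}d\Pi\\
\leq C_1\left(\tfrac12\|h_n\|_{\HH_B}^2+\Lambda_B(n\ell_A^2)+n\EE\|B-Q_nB\|_2^2+\rho_n(A)\right)+o(n^\gamma).
\end{multline*}
The first term in the parentheses is $o(n^\gamma).$ So is the third, which is $O(n^{1-2\alpha})$ by Lemma \ref{gausslemma}~(b). By the same lemma and Lemma \ref{averlemma}~(a), the second is at most $C(n/A)^\gamma.$ Hence
\begin{equation}
\label{evidence}
-\log\int e^{-nd_n^2}d\Pi\leq C_2\left(A^{-\gamma}n^\gamma+\rho_n(A)\right)+o(n^\gamma),
\end{equation}
where $C_2$ depends only on $f$ and the law of $B.$

With $C_0$ from Lemma \ref{denomlemma}, now set $c=\lambda/(3C_0C_2+2)$ and $A=c^{-1/\gamma}.$ If $\rho_n(A)\leq cn^\gamma$ and $n$ is large, the right-hand side of \eqref{evidence} is at most $3C_2cn^\gamma.$ By Lemma \ref{denomlemma}, $D_n\geq\exp(-(\lambda-2c)n^\gamma)$ with probability tending to one along $\cN.$ Combining this with \eqref{Nbound} proves (a).

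Under the hypothesis of (b), saturation follows from (a). By \eqref{positivity} we have $\int e^{-nd_n^2}d\Pi=e^{-o(n)},$ so Lemma \ref{weaklemma} shows that $\|\sigma^2-\sigma_0^2\|_*$ tends to zero under the posterior. The identity
\begin{equation*}
(\kappa+K)(\sigma-\sigma_*)=\sigma^2-\sigma_0^2+q(\sigma)
\end{equation*}
shows that the same holds for $\|\sigma-\sigma_*\|_*$ along $\cN.$ Finally,
\begin{equation*}
\|\sigma-\sigma_0\|_2^2=2\int_0^1\sigma_0(\sigma_0-\sigma_*)dt+\int_0^1(\sigma^2-\sigma_0^2)dt-2\int_0^1\sigma_0(\sigma-\sigma_*)dt.
\end{equation*}
The first term is the asserted limit. The other two tend to zero under the posterior, the last one because $\sigma_0$ is a uniform limit of step functions and $|\sigma-\sigma_*|\leq K.$
\end{proof}

\begin{proof}[Proof of Proposition \ref{consprop}]
By \eqref{mass}, \eqref{jensen} and Lemma \ref{denomlemma} there is $C$ such that $\int e^{-nd_n^2}d\Pi\geq e^{-Cr_n}$ for large $n,$ and $D_n\geq e^{-Cr_n}$ with probability tending to one. Fix $\varepsilon>0,$ take $\lambda$ and $m$ from Lemma \ref{weaklemma}, and let $M>\max(C,2/\lambda).$ By \eqref{poincare},
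\begin{equation*}
2\kappa\|\sigma-\sigma_0\|_2\leq\|Q_{m,n}(\sigma^2-\sigma_0^2)\|_2+4K\omega(\sigma,M/n)+4K\omega(\sigma_0,M/n).
\end{equation*}
The posterior probability that the first term exceeds $\varepsilon$ tends to zero by Lemma \ref{weaklemma}. The posterior probability that $\omega(\sigma,M/n)>\varepsilon$ tends to zero by \eqref{remaining}, \eqref{fubini} and the bound on $D_n.$ The last term tends to zero by continuity of $\sigma_0.$
\end{proof}

\begin{proof}[Proof of Theorem \ref{gaussthm}]
Let $G$ be $H$-regular with full support. By Lemma \ref{gausslemma}~(c), condition \eqref{remaining} holds whenever $r_n=o(n^{2H}).$ By \eqref{positivity}, for every $\sigma_0\in\cS$ condition \eqref{mass} holds with some $r_n=o(n).$ For $\sigma_0\equiv f(0)$ it holds with $r_n$ of order $n^{1/(2H+1)},$ by Lemma \ref{gausslemma}~(b). The inequality $2H(2H+1)>1$ is equivalent to $H>(\sqrt5-1)/4.$ Proposition \ref{consprop} thus shows that (b) implies (a), and gives the last assertion of the theorem.

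If $H\leq(\sqrt5-1)/4,$ then (a) fails by Theorem \ref{weierthm} with $\alpha=H$ and $\tau$ large. It remains to disprove (a) when $H<1/2$ and $w_0\not\equiv0.$ We build $G$ one term at a time.

Let $\Lip$ be the Banach space of Lipschitz functions on $[0,1],$ normed by the sum of the uniform norm and the Lipschitz constant. The map $a\mapsto w_a$ is continuous into $\Lip,$ because $\Psi_a^{-1}(y)$ is continuously differentiable in $(a,y).$ Hence there is $a_0>0$ such that the compact subset
\begin{equation*}
\cK=\{w_a-aw_1:|a|\leq a_0\}
\end{equation*}
of $\Lip$ does not contain zero. Put
\begin{equation*}
y_n=w_1+\chi_n,\qquad\varepsilon=\frac12\min_{t\in[0,1]}\min_{\pm}|f(w_0(t)\pm a_0/4)-\sigma_0(t)|>0.
\end{equation*}
Call a finite-dimensional subspace $E\subset\Lip$ admissible if $E\cap\cK=\emptyset.$ We claim that every admissible $E$ has three properties.
\begin{enumerate}[(1)]
\item The functions $e\in\Lip$ for which $E+\RR e$ is admissible are dense in $C[0,1].$
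\item $E+\RR y_n$ is admissible for all large $n.$
\item There is $\eta>0$ such that for all large $n,$ every $g\in E+\RR y_n$ with $\|f(g)-\sigma_0\|_2\leq\varepsilon$ satisfies $\|\Psi(g)-\sigma_0^2\|_*>\eta.$
\end{enumerate}

For (1), any $e$ outside $E+\RR\cK$ will do. This set is a countable union of compact subsets of the infinite-dimensional space $\Lip.$ By Baire's theorem its complement is dense in $\Lip,$ and hence in $C[0,1].$

If (2) fails, there are $n_i\to\infty,$ $e_i\in E$ and $a_i\in\RR$ with $g_i=e_i+a_iy_{n_i}\in\cK.$ Let $Q$ be the projection in $L_2$ onto the orthogonal complement of $E+\RR w_1.$ Then $a_i\|Q\chi_{n_i}\|_2^2=\langle Qg_i,\chi_{n_i}\rangle.$ Since $\chi_n\to0$ weakly and $\cK$ is compact, the right-hand side tends to zero, while $\|Q\chi_{n_i}\|_2^2\to1/2.$ Thus $a_i\to0$ and $\|g_i-e_i\|_\infty\to0.$ This is impossible, as $E$ is closed, $\cK$ is compact, and they are disjoint.

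If (3) fails, there are $g_i=e_i+a_iy_{n_i}$ with $e_i\in E,$ $n_i\to\infty$ and
\begin{equation}
\label{contra}
\|f(g_i)-\sigma_0\|_2\leq\varepsilon,\qquad\|\Psi(g_i)-\sigma_0^2\|_*\to0.
\end{equation}
After passing to a subsequence we are in one of three cases.

In the first case $\|e_i\|_\infty/(1+|a_i|)\to\infty,$ and $g_i/\|e_i\|_\infty$ converges uniformly to a non-zero element of $E.$ On some interval $\Psi(g_i)$ then tends to $\kappa^2$ or to $K^2,$ contrary to \eqref{contra}.

In the second case $|a_i|\geq a_0$ and $\|e_i\|_\infty=O(|a_i|).$ As norms on $E$ are equivalent, $z_i=e_i+a_iw_1-w_0$ has Lipschitz constant $O(|a_i|).$ For large $i$ it varies by at most $|a_i|/4$ over each period of $\chi_{n_i}.$ On a third of each period, $a_i\chi_{n_i}$ has modulus at least $|a_i|/2$ and has the sign that $z_i$ has at the start of that period. There $|g_i-w_0|=|z_i+a_i\chi_{n_i}|\geq a_0/4.$ Hence $\|f(g_i)-\sigma_0\|_2\geq2\varepsilon/\sqrt3,$ contrary to \eqref{contra}.

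In the third case $a_i\to a\in[-a_0,a_0]$ and $e_i\to e\in E$ uniformly. Averaging over the periods of $\chi_{n_i}$ shows that $\|\Psi(g_i)-\Psi_a(e+aw_1)\|_*\to0.$ By \eqref{contra} we get $e+aw_1=w_a,$ so $e\in\cK.$ This contradicts admissibility and completes the proof of the claim.

Now let $S$ be a centred Gaussian element of an admissible space $E,$ independent of $\xi,$ and let $\Pi_n$ be the law of $f(S_n),$ where $S_n=S+n^{-H}\xi y_n.$ Lemma \ref{averlemma}~(b) with $A=1$ and $\nu=n$ gives
\begin{equation*}
d_n(f(S_n))\leq2\ell_0\|S_n-y_n\|_2+O(1/n).
\end{equation*}
The norm of $y_n$ in the RKHS of $S_n$ is at most $n^H.$ The covariance operator of $S_n$ has bounded rank and trace, so $\Lambda_{S_n}(n)=O(\log n)$ by \eqref{logdet} below. By Lemma \ref{gausslemma}~(a) and \eqref{jensen}, $-\log\int e^{-nd_n^2}d\Pi_n=O(n^{2H})=o(n).$ Lemma \ref{weaklemma} and property (3) yield
\begin{equation}
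\label{stage}
p_n(S+n^{-H}\xi y_n)\to0,
\end{equation}
where $p_n(G)$ denotes the $\mathbb{P}_{\sigma_0}$-expectation of $\Pi(\|\sigma-\sigma_0\|_2\leq\varepsilon|X^{(n)})$ when $\Pi$ is the law of $f(G).$ For fixed $n$ and fixed data, $L_n$ is positive, bounded and continuous on $\cS,$ and the ball in question is closed. By the portmanteau theorem and Fatou's lemma, $p_n(G)$ is therefore upper semicontinuous under weak convergence of the law of $G$ in $C[0,1].$

Let $(u_k)$ be a dense sequence in $C[0,1].$ Start from $G^{(0)}=0,$ $E_0=\{0\}$ and $n_0=b_0=1.$ Suppose that $G^{(k-1)}$ takes values in an admissible space $E_{k-1}.$ By (1), choose $e_k$ such that $\|e_k-u_k\|_\infty\leq1/k$ and $E_{k-1}+\RR e_k$ is admissible. Choose $t_k>0$ with $t_k\|e_k\|_{\Lip}\leq b_{k-1}/4.$ By (2) and \eqref{stage}, choose $n_k\geq2n_{k-1}$ so large that $E_k=E_{k-1}+\RR e_k+\RR y_{n_k}$ is admissible, $n_k^{-H}\|y_{n_k}\|_\infty\leq b_{k-1}/4,$ and
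\begin{equation*}
G^{(k)}=G^{(k-1)}+t_k\xi_k'e_k+n_k^{-H}\xi_ky_{n_k}
\end{equation*}
satisfies $p_{n_k}(G^{(k)})<1/k.$ By semicontinuity, choose $0<b_k\leq b_{k-1}/2$ such that $p_{n_k}(G)<1/k$ whenever $\EE\|G-G^{(k)}\|_\infty\leq b_k.$

Since $\EE\|G^{(k)}-G^{(k-1)}\|_\infty\leq b_{k-1}/2,$ the processes $G^{(k)}$ converge uniformly, almost surely, to a centred Gaussian process $G$ with $\EE\|G-G^{(k)}\|_\infty\leq b_k$ for all $k.$ Hence $p_{n_k}(G)\to0,$ and the posterior is inconsistent at $\sigma_0.$ The space $\HH_G$ contains the dense sequence $(e_k),$ so $G$ has full support. Finally,
\begin{equation*}
\EE(G_t-G_s)^2\leq C|t-s|^2+C\sum_kn_k^{-2H}\min(1,n_k^2|t-s|^2),
\end{equation*}
so $G$ is $H$-regular by \eqref{lacunary}.
\end{proof}

\appendix
\section*{Appendix}

In the first four lemmas $\sigma_0$ is an arbitrary element of $\cS.$

\begin{lemma}
\label{denomlemma}
Let $C_0=3+\kappa^{-4}.$ If $r\geq1$ and a prior $\Pi$ on $\cS$ satisfies $\int e^{-nd_n^2}d\Pi\geq e^{-r},$ then $\mathbb{P}_{\sigma_0}(D_n<e^{-C_0r})\leq\kappa^{-4}/r.$
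\end{lemma}

\begin{proof}
The set $U=\{nd_n^2\leq2r\}$ has $\Pi(U)\geq e^{-r}-e^{-2r}\geq e^{-2r}.$ Put $x_i=v_i(\sigma_0)/v_i(\sigma)$ and $Z_i=Y_i/\sqrt{v_i(\sigma_0)}.$ Then
\begin{equation*}
\log R_n(\sigma)=-\frac12\sum_i(x_i-1-\log x_i)-\frac12\sum_i(x_i-1)(Z_i^2-1).
\end{equation*}
We have $x-1-\log x\leq(x-1)^2/x.$ On $U,$ both $\sum_i(x_i-1)^2/x_i$ and $\sum_i(x_i-1)^2$ are at most $2r/\kappa^4.$ Let $\bar x_i$ be the mean of $x_i$ under $\Pi(\cdot|U).$ By Jensen's inequality,
\begin{equation*}
\log D_n\geq-2r-r/\kappa^4-\frac12\sum_i(\bar x_i-1)(Z_i^2-1).
\end{equation*}
The last term is centred and has variance at most $r/\kappa^4.$ By Chebyshev's inequality it is below $-r$ with probability at most $\kappa^{-4}/r.$
\end{proof}

\begin{lemma}
\label{testlemma}
For $\eta\in(0,1)$ there is $\Gamma=\Gamma(\eta,K)$ such that the following holds for all $1\leq m\leq n$ and all priors on $\cS.$ Call a block fitted (by $\sigma$) if $|Q_{m,n}(\sigma^2-\sigma_0^2)|\leq2\Gamma\sqrt{m/n}$ on it. Let $\Sigma_{m,n}$ be the set of $\sigma$ for which the number of blocks that are not fitted is at least $2\eta m.$ Then
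\begin{equation*}
\mathbb{P}_{\sigma_0}\left(N_n(\Sigma_{m,n})>e^{-m}\right)\leq2e^{-m}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $T_j$ be the average of the $Y_i^2$ that belong to $J_j.$ Under $\mathbb{P}_\sigma$ the $T_j$ are independent, with means $|J_j|^{-1}\int_{J_j}\sigma^2$ and variances at most $4K^4m/n.$ Let $\mathcal{E}(\sigma)$ be the event that fewer than $\eta m$ of them differ from these means by more than $\Gamma\sqrt{m/n}.$ By Chebyshev's inequality and a union bound,
\begin{equation*}
\mathbb{P}_\sigma(\mathcal{E}(\sigma)^c)\leq2^m(4K^4/\Gamma^2)^{\eta m}\leq e^{-2m}
\end{equation*}
for $\Gamma$ large enough. If $\sigma\in\Sigma_{m,n},$ the events $\mathcal{E}(\sigma)$ and $\mathcal{E}(\sigma_0)$ are disjoint. Therefore
\begin{equation*}
\mathbb{E}_{\sigma_0}\left[1_{\mathcal{E}(\sigma_0)}N_n(\Sigma_{m,n})\right]=\int_{\Sigma_{m,n}}\mathbb{P}_\sigma(\mathcal{E}(\sigma_0))\Pi(d\sigma)\leq e^{-2m}.
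\end{equation*}
By Markov's inequality, the probability in the statement is at most $e^{-2m}+e^{-m}.$
\end{proof}

\begin{lemma}
\label{weaklemma}
Let $\Pi_n$ be priors on $\cS$ with $\int e^{-nd_n^2}d\Pi_n=e^{-o(n)}.$ For every $\varepsilon>0$ there is $\lambda\in(0,1)$ such that, with $m=\lceil\lambda n\rceil,$
\begin{equation*}
\Pi_n(\|Q_{m,n}(\sigma^2-\sigma_0^2)\|_2>\varepsilon|X^{(n)})\convp0.
\end{equation*}
Moreover, $\Pi_n(\|\sigma^2-\sigma_0^2\|_*>\varepsilon|X^{(n)})\convp0$ for every $\varepsilon>0.$
\end{lemma}

\begin{proof}
For $\sigma\notin\Sigma_{m,n}$ and $n\geq1/\lambda,$
\begin{equation*}
\|Q_{m,n}(\sigma^2-\sigma_0^2)\|_2^2\leq4\eta K^4+8\Gamma^2\lambda.
\end{equation*}
Choose first $\eta$ and then $\lambda$ so that this is at most $\varepsilon^2.$ The first assertion follows from Lemma \ref{testlemma} and from Lemma \ref{denomlemma} with $r=\lambda n/(2C_0).$ The second follows from the first, because $\|g\|_*\leq\|Q_{m,n}g\|_2+2\|g\|_\infty/m.$
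\end{proof}

\begin{lemma}
\label{averlemma}
Let $A,\nu>0.$
\begin{enumerate}[(a)]
\item $\ell_A\leq(\ell_0+K^2)A^{-1/2}.$
\item If $g\in C[0,1]$ and $\sigma=f(w_A+A\chi_\nu+g),$ then
\begin{equation*}
d_n(\sigma)\leq\ell_A\|g\|_2+\ell_0\|g-Q_ng\|_2+2\ell_0\|w_A-Q_nw_A\|_2+K^2\theta_n(\nu).
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\Psi_A'(x)=\int_0^1\Psi'(x+A\cos2\pi u)du.$ The set where $|\sin2\pi u|\leq A^{-1/2}$ has measure at most $A^{-1/2},$ and contributes at most $\ell_0A^{-1/2}.$ Off this set the integrand is bounded by
\begin{equation*}
\frac1{2\pi\sqrt A}\left|\frac{d}{du}\Psi(x+A\cos2\pi u)\right|.
\end{equation*}
The total variation of $u\mapsto\Psi(x+A\cos2\pi u)$ on $[0,1]$ is at most $2K^2,$ which gives (a).

(b) Let $z=Q_n(w_A+g).$ Firstly,
\begin{equation*}
\|\sigma^2-\Psi(z+A\chi_\nu)\|_2\leq\ell_0\left(\|g-Q_ng\|_2+\|w_A-Q_nw_A\|_2\right).
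\end{equation*}
Secondly, for fixed $x$ the function $\Psi(x+A\chi_\nu)-\Psi_A(x)$ is bounded by $K^2$ and integrates to zero over each period. Its integral over an interval of length $1/n$ is thus at most $K^2\operatorname{dist}(1/n,\mathbb{Z}/\nu)=K^2\theta_n(\nu)/n$ in modulus. As $z$ is constant on the sampling intervals,
\begin{equation*}
\|Q_n\Psi(z+A\chi_\nu)-\Psi_A(z)\|_2\leq K^2\theta_n(\nu).
\end{equation*}
Thirdly, $\sigma_0^2=\Psi_A(w_A),$ so that
\begin{equation*}
\|\Psi_A(z)-Q_n\sigma_0^2\|_2\leq\|\Psi_A(z)-\Psi_A(w_A)\|_2\leq\ell_A\left(\|g\|_2+\|w_A-Q_nw_A\|_2\right).
\end{equation*}
Adding the three bounds proves (b).
\end{proof}

We use three standard facts on a centred Gaussian element $G$ of $C[0,1]$; see \cite{vz08b} and Chapter 2 in \cite{gn16}. Its support is the closure of $\HH_G.$ By the Cameron--Martin formula, $\EE F(G-h)\geq\exp(-\|h\|_{\HH_G}^2/2)\EE F(G)$ for every even measurable $F\geq0$ and every $h\in\HH_G.$ By the Gaussian concentration inequality, a continuous seminorm $F$ that is bounded by $s$ on the unit ball of $\HH_G$ satisfies $\PP(F(G)>\EE F(G)+x)\leq\exp(-x^2/(2s^2))$ for $x>0.$

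\begin{lemma}
\label{gausslemma}
Let $G$ be a centred Gaussian process with continuous paths.
\begin{enumerate}[(a)]
\item For $x>0,$ $h\in\HH_G$ and a bounded operator $T$ on $L_2[0,1],$
\begin{equation*}
-\log\EE e^{-x\|G-h\|_2^2-\|T(G-h)\|_2^2}\leq\tfrac12\|h\|_{\HH_G}^2+\Lambda_G(x)+\EE\|TG\|_2^2.
\end{equation*}
\item If $G$ is $H$-regular, then $\EE\|G-Q_mG\|_2^2\leq Cm^{-2H}$ for all $m,$ and $\Lambda_G(x)\leq Cx^{1/(2H+1)}$ for all $x>0.$
\item Suppose that $\omega(h,b)\leq Cb^H\|h\|_{\HH_G}$ for all $h\in\HH_G$ and $b>0,$ as is the case if $G$ is $H$-regular. Then for every $\varepsilon>0$ there is $c>0$ such that $\PP(\omega(G,b)>\varepsilon)\leq\exp(-cb^{-2H})$ for all small $b.$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu_1\geq\mu_2\geq\cdots$ be the eigenvalues of the covariance operator of $G$ in $L_2.$ The Karhunen--Lo\`eve expansion gives
\begin{equation}
\label{logdet}
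\Lambda_G(x)=\frac12\sum_j\log(1+2x\mu_j).
\end{equation}

(a) The Cameron--Martin bound reduces the claim to the case $h=0.$ Tilt the law of $G$ by the density $\exp(\Lambda_G(x)-x\|G\|_2^2).$ The Karhunen--Lo\`eve coordinates remain independent and centred, and their variances become $\mu_j/(1+2x\mu_j)\leq\mu_j.$ The tilted mean of $\|TG\|_2^2$ is therefore at most $\EE\|TG\|_2^2.$ Jensen's inequality under the tilted law gives the claim.

(b) The first bound follows by taking expectations in the identity in \eqref{poincare}. Since $Q_m$ has rank $m,$ we get $m\mu_{2m}\leq\sum_{j>m}\mu_j\leq Cm^{-2H}.$ Thus $\mu_j\leq Cj^{-2H-1},$ and
\begin{equation*}
\Lambda_G(x)\leq\int_0^\infty\log(1+2Cxu^{-2H-1})du=C'x^{1/(2H+1)}.
\end{equation*}

(c) For $H$-regular $G$ the hypothesis holds because
\begin{equation}
\label{rkhsincr}
\sup\{|h(t)-h(s)|^2:\|h\|_{\HH_G}\leq1\}=\EE(G_t-G_s)^2.
\end{equation}
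By dominated convergence, $\EE\omega(G,b)\leq\varepsilon/2$ for small $b.$ Now apply the concentration inequality to the seminorm $\omega(\cdot,b).$
\end{proof}

\begin{lemma}
\label{baselemma}
Let $B$ be a base process of order $\alpha\in(0,1),$ and let $\gamma=1/(2\alpha+1).$
\begin{enumerate}[(a)]
\item $B$ is $\alpha$-regular and has full support, and $\omega(h,b)\leq Cb^{1/2}\|h\|_{\HH_B}$ for $h\in\HH_B.$
\item For smooth compactly supported $h$ on $\RR$ and $0<b\leq1,$
\begin{equation*}
\|h\|_{\HH_B}^2\leq Cb^{-2\alpha-1}\int_\RR\left(h(t)^2+b^4h''(t)^2\right)dt.
\end{equation*}
\item If $w$ is $\beta$-H\"older with $\beta\in(\alpha,1],$ there are $h_n\in\HH_B$ with
\begin{equation*}
\|h_n\|_{\HH_B}^2+n\|h_n-w\|_\infty^2=o(n^\gamma).
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The space $\HH_B$ contains all smooth functions, so the support is full. Extend $h\in\HH_B$ to $\RR$ with a comparable Sobolev norm. By Fourier inversion and the Cauchy--Schwarz inequality,
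\begin{equation*}
|h(t)-h(s)|^2\leq C\|h\|_{\HH_B}^2\int_\RR\frac{\min(1,x^2|t-s|^2)}{|x|^{2\alpha+1}}dx=C'\|h\|_{\HH_B}^2|t-s|^{2\alpha}.
\end{equation*}
By \eqref{rkhsincr}, $B$ is $\alpha$-regular. The bound on $\omega$ follows from Plancherel's identity and $|e^{iux}-1|^2\leq2u|x|\leq2u(1+x^2)^{\alpha+1/2}.$

(b) This follows from Plancherel's identity and
\begin{equation*}
b^{2\alpha+1}(1+x^2)^{\alpha+1/2}\leq(1+b^2x^2)^2\leq2(1+b^4x^4).
\end{equation*}

(c) Lowering $\beta$ if necessary, assume that $\beta<\alpha+1/2.$ Extend $w$ to a compactly supported $\beta$-H\"older function on $\RR.$ Let $g_j$ be its convolution with a smooth compactly supported probability kernel of bandwidth $2^{-j}.$ Then $\|g_j-w\|_\infty\leq C2^{-j\beta}$ and $\|g_j''\|_\infty\leq C2^{j(2-\beta)}.$ Part (b) with $b=2^{-j}$ gives $\|g_{j+1}-g_j\|_{\HH_B}\leq C2^{j(\alpha+1/2-\beta)}.$ By summation, a bound of the same order holds for $\|g_j\|_{\HH_B}.$ Take $h_n=g_j$ with $2^j$ of order $n^\gamma.$ Both terms in (c) are then $O(n^{1-2\beta\gamma}),$ and $1-2\beta\gamma<1-2\alpha\gamma=\gamma.$
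\end{proof}

\begin{thebibliography}{99}

\bibitem[Bariletto et~al.(2025)]{bfw25}
N.~Bariletto, B.~Flores and S.G.~Walker. Posterior consistency in parametric models via a tighter notion of identifiability. arXiv:2504.11360, 2025.

\bibitem[Bariletto and Walker(2025)]{bw25}
N.~Bariletto and S.G.~Walker. On a necessary condition for posterior inconsistency: new insights from a classic counterexample. arXiv:2510.18126, 2025.

\bibitem[Barron et~al.(1999)]{bsw99}
A.~Barron, M.J.~Schervish and L.~Wasserman. The consistency of posterior distributions in nonparametric problems. \emph{Ann. Statist.}, 27:536--561, 1999.

\bibitem[Castillo(2008)]{castillo08}
I.~Castillo. Lower bounds for posterior rates with Gaussian process priors. \emph{Electron. J. Stat.}, 2:1281--1299, 2008.

\bibitem[Diaconis and Freedman(1986)]{df86}
P.~Diaconis and D.~Freedman. On the consistency of Bayes estimates. \emph{Ann. Statist.}, 14:1--26, 1986.

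\bibitem[Doob(1949)]{doob49}
J.L.~Doob. Application of the theory of martingales. In \emph{Le Calcul des Probabilit\'es et ses Applications}, 23--27. CNRS, Paris, 1949.

\bibitem[Ghosal et~al.(2000)]{ggv00}
S.~Ghosal, J.K.~Ghosh and A.W.~van der Vaart. Convergence rates of posterior distributions. \emph{Ann. Statist.}, 28:500--531, 2000.

\bibitem[Gin\'e and Nickl(2016)]{gn16}
E.~Gin\'e and R.~Nickl. \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press, 2016.

\bibitem[Gugushvili and Spreij(2014)]{gs14}
S.~Gugushvili and P.~Spreij. Consistent non-parametric Bayesian estimation for a time-inhomogeneous Brownian motion. \emph{ESAIM Probab. Stat.}, 18, 2014. arXiv:1304.6536.

\bibitem[Gugushvili and Spreij(2016)]{gs16}
S.~Gugushvili and P.~Spreij. Posterior contraction rate for non-parametric Bayesian estimation of the dispersion coefficient of a stochastic differential equation. \emph{ESAIM Probab. Stat.}, 20, 2016. arXiv:1409.2767.

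\bibitem[Gugushvili et~al.(2020)]{gmss20}
S.~Gugushvili, F.~van der Meulen, M.~Schauer and P.~Spreij. Nonparametric Bayesian estimation of a H\"older continuous diffusion coefficient. \emph{Braz. J. Probab. Stat.}, 34, 2020. arXiv:1706.07449.

\bibitem[Hoffmann and Ray(2022)]{hr22}
M.~Hoffmann and K.~Ray. Nonparametric Bayesian estimation in a multidimensional diffusion model with high frequency data. arXiv:2211.12267, 2022.

\bibitem[Linero(2026)]{linero26}
A.R.~Linero. A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958, 2026.

\bibitem[Nickl and S\"ohl(2017)]{ns17}
R.~Nickl and J.~S\"ohl. Nonparametric Bayesian posterior contraction rates for discretely observed scalar diffusions. \emph{Ann. Statist.}, 45:1664--1693, 2017.

\bibitem[Rosa(2025)]{rosa25}
P.~Rosa. $L^2$-posterior contraction rates for Gaussian process and random series priors in Bayesian nonparametric regression models. arXiv:2512.20503, 2025.

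\bibitem[Szab\'o et~al.(2013)]{svz13}
B.T.~Szab\'o, A.W.~van der Vaart and J.H.~van Zanten. Empirical Bayes scaling of Gaussian priors in the white noise model. \emph{Electron. J. Stat.}, 7:991--1018, 2013.

\bibitem[van der Vaart and van Zanten(2008a)]{vz08a}
A.W.~van der Vaart and J.H.~van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. \emph{Ann. Statist.}, 36:1435--1463, 2008a.

\bibitem[van der Vaart and van Zanten(2008b)]{vz08b}
A.W.~van der Vaart and J.H.~van Zanten. Reproducing kernel Hilbert spaces of Gaussian priors. \emph{IMS Collections}, 3:200--222, 2008b.

\bibitem[van der Vaart and van Zanten(2011)]{vz11}
A.W.~van der Vaart and J.H.~van Zanten. Information rates of nonparametric Gaussian process methods. \emph{J. Mach. Learn. Res.}, 12:2095--2119, 2011.

\end{thebibliography}

\end{document}
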